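# Exact density control of large-scale multi-agent systems on tori via Hölder interaction kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of agents can be steered by changing the law through which its members interact. Zkhary and Boldini recently proved controllability of a truncated linearization of such a model on a ring, for one pattern of Fourier modes and under a nondegeneracy condition. We treat the nonlinear, untruncated mean-field equation on a torus of any dimension. One smooth, strictly positive density can be steered exactly to another, in any prescribed time, if and only if the target has every translation symmetry of the initial density. The control is an open-loop kernel that is smooth before the final time and bounded in every Hölder norm of exponent below one. This range of exponents is sharp: from a nonuniform density, kernels with time-integrable Lipschitz norm reach only a meagre set of these targets. For the truncated linearization on the ring, we remove the nondegeneracy condition and determine the nonnegative densities at which almost every equilibrium kernel gives a controllable system.

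## I. Introduction

Large multi-agent systems are commonly described by a density that obeys a nonlocal continuity equation. Control is then designed for the density and transferred to the agents, usually as an external input added to a fixed interaction law [2].

Zkhary and Boldini [1] proposed to use the interaction kernel as the only control. The difficulty is that the velocity is the convolution of the kernel with the density, so it can contain only the frequencies that the density already has. Their main theorem concerns the ring, after truncation to the modes $|k|\le N$ and linearization at an equilibrium. It gives controllability when the density contains exactly the modes $|k|<N$, the equilibrium kernel contains exactly the modes $\pm N$, and certain skew Schur polynomials do not all vanish.

Two other lines of work are close to this problem. The first uses interactions as controls. Agrachev and Letrouit [3] prove that generic equivariant systems with finitely many particles are controllable within symmetry strata. Goncharova, Pogodaev, and Staritsyn [4] give a rank condition for local control of finitely many observables of a nonlocal continuity equation. Geshkovski, Rigollet, and Ruiz-Balet [5] match measures approximately, using self-attention together with an external field. The second line steers a whole density exactly with external fields. It goes back to Moser [6], and Duprez, Morancey, and Rossi [7] show that, for localized fields, exact controllability depends on the regularity allowed. None of these results steers a whole density exactly by a convolution kernel alone.

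This paper makes three contributions.

1. For the truncated linearization on the ring at a nonnegative density, almost every equilibrium kernel gives controllability if the density modes have greatest common divisor one, and none does otherwise. If the density has exactly the modes $|k|\le m$ with $1\le m<N$, we identify all controllable kernels. The case $m=N-1$ is the theorem of [1] without its Schur condition (Theorem 1).

2. For the nonlinear equation on $\mathbb T^d$, translation symmetry is the only obstruction to global exact controllability between smooth positive densities. A single kernel can be chosen that is bounded in $C^\alpha$ for every $\alpha<1$ (Theorem 2).

3. This conclusion fails for kernels with time-integrable Lipschitz norm (Theorem 3).

The proofs draw on several known ideas. Frequencies are generated by Lie brackets, as in the Chow–Rashevskii theorem and the work of Agrachev and Sarychev [8]. We leave a degenerate state and come back to it, as in Coron's return method [9], and we remove errors on growing frequency bands, as in Nash–Moser schemes [10]. A finite-time cascade to infinite frequency with Hölder coefficients appears in the counterexamples of Pliś and Miller to unique continuation [11]. Theorem 3 is a compactness obstruction of Ball–Marsden–Slemrod type [12]. The step specific to kernel control is to amplify a sparse set of high density modes at logarithmic cost and then use them to correct a whole band.

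Section II sets up the models. Section III proves Theorems 1 and 2. Section IV proves sharpness and gives consequences, and Section V discusses limitations.

## II. Mathematical Framework and Problem Formulation

### A. Microscopic and mean-field models

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with $d\ge1$. Given a kernel $K:\mathbb T^d\times[0,T]\to\mathbb R^d$, a population of $\nu$ agents moves according to

$$\dot x_i=\frac1\nu\sum_{j=1}^{\nu}K(x_i-x_j,t).\tag{1}$$

Its empirical measure is a weak solution of

$$\partial_t\rho+\operatorname{div}(\rho v)=0,\qquad v=K*\rho .\tag{2}$$

We use Dobrushin's stability estimate [13] in the following standard form. If $K\in L^1(0,T;\mathrm{Lip})$, then (2) has a unique weakly continuous solution from each probability measure. Solutions for two such kernels satisfy

$$W_1(\rho(t),\rho'(t))\le e^{2\int_0^t\operatorname{Lip}K}\Big(W_1(\rho(0),\rho'(0))+\int_0^t\|K-K'\|_\infty\Big),\tag{3}$$

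where $W_1$ is the Wasserstein distance.

### B. Problem formulation

Let $\mathcal D$ be the set of smooth, strictly positive probability densities, with the $C^\infty$ topology. A kernel is *admissible* if it is continuous on $\mathbb T^d\times[0,T]$ and smooth for $t<T$. The solution of (2) is then unique on $[0,T)$. It extends continuously in $W_1$ to time $T$, because the velocity is bounded.

Given $\rho_0,\rho^\star\in\mathcal D$ and $T>0$, we seek an admissible kernel for which $\rho(0)=\rho_0$ and $\rho(T)=\rho^\star$.

### C. Fourier representation

Write $e_k=e^{\mathrm ik\cdot x}$, $f=\sum_k\hat f_ke_k$, and $\operatorname{spec}f=\{k:\hat f_k\ne0\}$. For frequencies, $|k|$ is the maximum norm, and degrees refer to this norm. Let $P_N$ project onto the modes $|k|\le N$, and let $Q_N=I-P_N$. We use the norms

$$\|f\|=\Big(\sum_k|\hat f_k|^2\Big)^{1/2},\qquad \|f\|_{\mathrm W}=\sum_k|\hat f_k| .$$

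Let $\Gamma(\rho)$ be the subgroup of $\mathbb Z^d$ generated by $\operatorname{spec}\rho$. By duality, $\Gamma(\rho^\star)\subset\Gamma(\rho_0)$ holds exactly when every translation that preserves $\rho_0$ also preserves $\rho^\star$.

For a vector field $w$, put $L_wf=-\operatorname{div}(wf)$. For real $w$, let $e^{sL_w}$ be the solution operator of $\partial_sf=L_wf$. It maps $\mathcal D$ continuously to itself. Direct computation gives

$$[L_u,L_w]=L_{\{u,w\}},\qquad \{u,w\}=(w\cdot\nabla)u-(u\cdot\nabla)w .$$

### D. Design of kernels from velocities

A *protocol* is a finite list $w_1,\dots,w_J$ of real trigonometric polynomial vector fields, applied one after another for unit time each. Its operator is $e^{L_{w_J}}\cdots e^{L_{w_1}}$, and its *length* is $\ell=\sum_i\|w_i\|_{\mathrm W}$. Zero fields are discarded.

Starting from $\sigma\in\mathcal D$, let $\sigma_i(s)$, $0\le s\le1$, be the density along the $i$th arc. The protocol is *feasible from* $\sigma$ if $\operatorname{spec}w_i\subset\operatorname{spec}\sigma_i(s)$ for all $i$ and $s$. In that case the trajectory solves (2) for the real kernel

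$$K=(2\pi)^{-d}\sum_{k\in\operatorname{spec}w_i}\frac{\hat w_{i,k}}{\hat\sigma_{i,k}(s)}\,e_k .\tag{4}$$

The *cost* of a feasible protocol is

$$\sum_i\int_0^1\sum_{k\in\operatorname{spec}w_i}\max(1,|k|)\,\frac{|\hat w_{i,k}|}{|\hat\sigma_{i,k}(s)|}\,\mathrm ds .$$

### E. Linearization around equilibria

The model of [1] has $d=1$. Put $\mathcal M_0=\{-N,\dots,N\}$ and $\mathcal M=\mathcal M_0\setminus\{0\}$. Here $\rho^\star$ is a real trigonometric polynomial of degree at most $N$ and unit mass. Set

$$S=\operatorname{spec}\rho^\star,\qquad Z=\mathcal M_0\setminus S .$$

An *equilibrium kernel* is a real $K^\star$ with spectrum in $Z$. The truncated linearization has state and input matrices

$$\mathbf A_{kl}=-2\pi\mathrm ik\,\hat\rho^\star_{k-l}\hat K^\star_l,\qquad \mathbf B_{kl}=-2\pi\mathrm ik\,\hat\rho^\star_{k-l}\hat\rho^\star_l ,\tag{5}$$

indexed by $\mathcal M\times\mathcal M$ and $\mathcal M\times\mathcal M_0$, respectively.

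Let $\mathbf T=(\hat\rho^\star_{k-l})_{k,l\in\mathcal M_0}$. This matrix is Hermitian. If $\rho^\star\ge0$, it is positive definite, since its quadratic form is $(2\pi)^{-1}\int\rho^\star|\sum_kc_ke_k|^2$.

## III. Controllability Analysis

### A. The truncated linearization

By the Hautus test [14], $(\mathbf A,\mathbf B)$ is controllable if and only if no left eigenvector of $\mathbf A$ annihilates $\mathbf B$. We rewrite this test in terms of $\mathbf T$ and the numbers $\gamma_k=k\overline{\hat K^\star_k}$.

**Lemma 1.** *Let $\mathbf T$ be invertible. The pair (5) is controllable if and only if $\gamma_k\ne0$ for all $k\in Z$ and the system*

$$\psi_k=(\mathbf T\psi)_k=0\quad(k\in S),\qquad \gamma_k(\mathbf T\psi)_k=\mu\psi_k\quad(k\in Z)\tag{6}$$

*has no solution with $\psi\in\mathbb C^{\mathcal M_0}\setminus\{0\}$ and $\mu\ne0$.*

*Proof.* If $\gamma_k=0$ for some $k\in Z$, then also $\gamma_{-k}=0$. The matrix $[\mathbf A\ \mathbf B]$ then has at most $2N-1$ nonzero columns, and controllability fails.

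Suppose now that all $\gamma_k$ with $k\in Z$ are nonzero. For $q\in\mathbb C^{\mathcal M}$, put $\psi_k=kq_k$ and $\psi_0=0$. Then

$$(q^*\mathbf B)_l=-2\pi\mathrm i\,\hat\rho^\star_l\,\overline{(\mathbf T\psi)_l},\qquad (q^*\mathbf A)_l=-2\pi\mathrm i\,\hat K^\star_l\,\overline{(\mathbf T\psi)_l}.$$

If $q^*\mathbf B=0$ and $q^*\mathbf A=0$, then $\mathbf T\psi=0$, so $q=0$. For $\lambda\neq0$, the equations $q^*\mathbf B=0$ and $q^*\mathbf A=\lambda q^*$ are equivalent to (6) with $\mu=\bar\lambda/(2\pi\mathrm i)$. ∎

The next fact is a weak form of the Fine–Wilf periodicity lemma [15].

**Lemma 2.** *If $\gcd S=1$ and $Y$ is a nonempty proper subset of $\mathcal M_0$, then $k-l\in S$ for some $l\in Y$ and $k\in\mathcal M_0\setminus Y$.*

*Proof.* Join a point of $Y$ to a point of $\mathcal M_0\setminus Y$ by a walk in $\mathbb Z$ with steps in $S\setminus\{0\}$, and reorder the steps as follows. While steps of both signs remain, take a positive step from a nonpositive position and a negative step otherwise. The remaining steps lead monotonically to the endpoint. Steps have size at most $N$, so this walk stays in $\mathcal M_0$. One of its steps leaves $Y$. ∎

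**Theorem 1.** *Suppose that $\rho^\star\ge0$ or, more generally, that $\mathbf T$ is invertible.*

*(a) If $\gcd S\ne1$, no equilibrium kernel makes (5) controllable.*

*(b) If $\gcd S=1$, then (5) is controllable for all equilibrium kernels outside a proper real algebraic subset.*

*(c) If $S=\{-m,\dots,m\}$ with $1\le m<N$, then (5) is controllable if and only if $\hat K^\star_k\ne0$ for all $m<|k|\le N$.*

*Proof.* (a) We have $S\subset m\mathbb Z$ for some $m\ge2$. The vectors supported on $m\mathbb Z$ form a proper $\mathbf A$-invariant subspace that contains the range of $\mathbf B$.

(b) Lemma 1 settles the case $Z=\emptyset$. Otherwise, first let $\gamma$ range over all of $(\mathbb C\setminus\{0\})^Z$. Suppose that (6) has a solution with $\mu\neq0$, where $\psi$ has nonempty support $Y\subset Z$. Then $\mathbf T\psi$ also has support $Y$, so $\psi$ belongs to

$$H_Y=\{\psi\in\mathbb C^Y:(\mathbf T\psi)_k=0\text{ for all }k\in\mathcal M_0\setminus Y\}.$$

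By Lemma 2, $\dim H_Y\le\#Y-1$. The formula $\gamma_k=\mu\psi_k/(\mathbf T\psi)_k$ places $(\gamma_k)_{k\in Y}$ in a smooth image of an open subset of $\mathbb C\times\mathbb P(H_Y)$. This manifold has complex dimension at most $\#Y-1$, so the image is a null set in $\mathbb C^Y$. There are finitely many $Y$. Hence some $\gamma$ admits no such solution.

For $\gamma$ with nonzero entries, the absence of such solutions is equivalent to observability of the pair $(\operatorname{diag}(\gamma)\mathbf T_{ZZ},\mathbf T_{SZ})$. This is the dual Hautus test, with the eigenvalue zero excluded by invertibility of $\mathbf T$. Thus some maximal minor $p(\gamma)$ of the observability matrix is a nonzero complex polynomial.

Real kernels correspond to the subspace $\gamma_{-k}=-\bar\gamma_k$, which is $\mathbb R^{Z}$ in suitable complex linear coordinates. Therefore $p(\gamma)\prod_k\gamma_k$ does not vanish identically on it. Lemma 1 gives controllability wherever this polynomial is nonzero.

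(c) Necessity is part of Lemma 1. Conversely, let $\psi$ solve (6). Then $\psi_k=0$ implies $(\mathbf T\psi)_k=0$. Suppose that $l$ is the smallest positive index with $\psi_l\ne0$. Then $l>m$, and $\psi$ vanishes on $\{-m,\dots,l-1\}$. This gives the contradiction

$$0=(\mathbf T\psi)_{l-m}=\hat\rho^\star_{-m}\psi_l\ne0 .$$

Negative indices are treated in the same way, so $\psi=0$. ∎

### B. Approximate steering of the nonlinear dynamics

We now return to (2) in any dimension. The first task is to get close to the target.

**Lemma 3.** *If $\rho_0\in\mathcal D$ and $\Gamma(\rho_0)=\mathbb Z^d$, then the set $\mathcal R$ of end states of protocols feasible from $\rho_0$ is dense in $\mathcal D$.*

*Proof.* Let $\overline{\mathcal R}$ be the closure in $\mathcal D$. Feasibility is an open condition on the initial state. Hence a protocol that is feasible from a point of $\overline{\mathcal R}$ ends in $\overline{\mathcal R}$.

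The field of a feasible arc has every translation symmetry of its initial density, so the arc preserves these symmetries. The reversed arc is also feasible. Therefore $\Gamma(\sigma)=\mathbb Z^d$ for all $\sigma\in\mathcal R$.

*Step 1: each set $\mathcal R_k=\{\sigma\in\mathcal R:\hat\sigma_k\ne0\}$ is dense in $\mathcal R$.* Fix $\sigma\in\mathcal R$, and let $G$ be the set of $k$ for which $\sigma\in\overline{\mathcal R_k}$. It contains $0$. Let $q\in G$ and $p\in\operatorname{spec}\sigma$, with $p\ne0$ and $\xi:=p+q\ne0$.

Choose $\tau\in\mathcal R_q$ arbitrarily close to $\sigma$, so that $\hat\tau_p\ne0$. The field $w=\xi(ce_p+\bar ce_{-p})$ is feasible from $\tau$ for a short time, and

$$\widehat{(L_w\tau)}_{p+q}=-\mathrm i(\xi\cdot\xi)\,(c\,\hat\tau_q+\bar c\,\hat\tau_{q+2p}).$$

This is nonzero for $c=1$ or for $c=\mathrm i$. Hence $p+q\in G$. Since $\operatorname{spec}\sigma$ is symmetric and generates $\mathbb Z^d$, we obtain $G=\mathbb Z^d$.

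*Step 2: single-mode flows preserve $\overline{\mathcal R}$.* Constant fields are always feasible. Let $w\neq0$ have spectrum $\{\pm k\}$ with $k\ne0$, and suppose that $w$ is either orthogonal to $k$ or a gradient. By Step 1, it suffices to show that $\sigma(t)=e^{tL_w}\sigma\in\overline{\mathcal R}$ for $\sigma\in\mathcal R_k$ and $t\ge0$. If $w$ is orthogonal to $k$, then $\hat\sigma_k(t)$ is constant and the arc is feasible.

Otherwise $w$ belongs to the real plane $\mathcal G_k$ of gradients with spectrum in $\{\pm k\}$. For every $\tau\in\mathcal D$, the map

$$\mathcal G_k\to\mathbb C,\qquad z\mapsto\widehat{(L_z\tau)}_k\tag{7}$$

is a real linear isomorphism, because $\int\phi\,L_{\nabla\phi}\tau=\int|\nabla\phi|^2\tau$. In particular, the zeros of $\hat\sigma_k(t)$ are isolated.

Suppose that $t_*=\sup\{t:\sigma([0,t])\subset\overline{\mathcal R}\}$ is finite. Then $\sigma(t_*)\in\overline{\mathcal R}$. Maximality forces $\hat\sigma_k(t_*)=0$, so $t_*>0$. Choose $z\in\mathcal G_k$ independent of $w$. For small $\eta>0$, put $\tau=\sigma(t_*-\eta)$ and

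$$H(s,\varepsilon)=\widehat{\big(e^{sL_w}e^{\varepsilon L_z}\tau\big)}_k .$$

If $\eta$ is small enough, $s=\eta$ is the only zero of $H(s,0)$ on $[0,2\eta]$. By (7) at $\sigma(t_*)$ and continuity, the differential of $H$ at $(\eta,0)$ is also invertible. Local injectivity near this point, and compactness away from it, show that $H(\cdot,\varepsilon)$ has no zero on $[0,2\eta]$ for small $\varepsilon\ne0$.

Thus the protocol $(\varepsilon z,sw)$ is feasible from $\tau$ for $0\le s\le2\eta$. Letting $\varepsilon\to0$ gives $\sigma([0,t_*+\eta])\subset\overline{\mathcal R}$, a contradiction.

*Step 3: general flows.* Suppose that a sequence of velocities is bounded in $L^\infty_tC^m_x$ for every $m$ and converges weakly. Then the solutions of the linear continuity equation from a fixed smooth datum converge in $C^\infty$, by Arzelà–Ascoli and uniqueness.

Every real trigonometric polynomial field is a sum $w_1+\dots+w_J$ of fields covered by Step 2. Switching rapidly among $Jw_1,\dots,Jw_J$ shows that its flow preserves $\overline{\mathcal R}$. Approximation by piecewise constant trigonometric polynomial fields extends this to every smooth time-dependent velocity. Finally, Moser's velocity [6]

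$$v=\frac{\nabla\Delta^{-1}(\rho_0-\sigma)}{(1-t)\rho_0+t\sigma},\qquad 0\le t\le1,$$

carries $\rho_0$ to any given $\sigma\in\mathcal D$. ∎

### C. Generating a band from a sparse set of modes

Exact steering will need infinitely many corrections, so their cost must be estimated. Fix $\rho^\star\in\mathcal D$ and an integer $h\ge2d+4$. Let $n$ be a large integer and put $N=4n$. In this subsection and the next, $C$ and $c$ denote positive constants that depend only on $d,h,\rho^\star$. The constants $C_M$ may also depend on $M$.

For integers $M\ge0$, define

$$\|f\|_M^2=\|f\|_{M,N}^2=\sum_k\omega(k)^{2M}|\hat f_k|^2,\qquad \omega(k)=\max(1,|k|/N).$$

**Lemma 4.** *If $w$ is a real field of degree at most $2N$ and $f$ is smooth, then*

$$\|L_wf\|_M\le C_MN\|w\|_{\mathrm W}\|f\|_{M+1},\qquad \|e^{L_w}f\|_M\le e^{C_MN\|w\|_{\mathrm W}}\|f\|_M .$$

*Proof.* If $|k-l|\le2N$, then $\omega\le3\min(\omega(k),\omega(l))$ on the segment from $k$ to $l$. The first bound follows from this, from $|k|\le N\omega(k)$, and from Young's inequality.

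Put $\varphi(k)=\omega(k)^{2M}k$. If $\partial_sf=L_wf$, then, since $w$ is real,

$$\frac{\mathrm d}{\mathrm ds}\|f\|_M^2=-\mathrm i\sum_{k,l}\big(\varphi(k)-\varphi(l)\big)\cdot\hat w_{k-l}\,\hat f_l\,\overline{\hat f_k}.$$

For $|k-l|\le2N$ we have $|\varphi(k)-\varphi(l)|\le C_MN\omega(k)^M\omega(l)^M$. Young's and Gronwall's inequalities give the second bound. ∎

Let $q=\lceil n^{1/h}\rceil$. Let $\Sigma_n$ consist of $n$ and of all numbers $aq^l<n$ with integers $0\le a<q$ and $0\le l<h$. By expansion in base $q$, every integer in $[0,n)$ is a sum of $h$ elements of $\Sigma_n$. With $\mathbf e_i$ the coordinate vectors, put

$$\Lambda_n=\{\pm(n+m)\mathbf e_i:\ m\in\Sigma_n,\ 1\le i\le d\}.$$

Then $\#\Lambda_n\le Cn^{1/h}$, and $n\le|k|\le2n$ on $\Lambda_n$. Set

$$R=7+d(2h+8),\qquad \lambda=2(d+1)R .$$

**Lemma 5.** *Let $n$ be large, depending only on $d$ and $h$. Let $u$ be a real field of degree at most $2N$ with $\varepsilon:=\|u\|_{\mathrm W}^{1/R}\le n^{-\lambda}$. There is a protocol with spectrum in $\Lambda_n$ whose length $\ell$ and operator $V$ satisfy $N\ell\le n^\lambda\varepsilon$ and, for all $M$ and smooth $f$,*

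$$\|(V-I-L_u)f\|_M\le C_M\,n^\lambda\varepsilon\,\|u\|_{\mathrm W}\,\|f\|_{M+2R}.$$

*Proof. Step 1: decomposition of frequencies.* We claim that every $k$ with $|k|\le8n$ is a sum $p_1+\dots+p_r$ of $r\le R$ elements of $\Lambda_n$, in which each term differs from the sum of the preceding terms.

By symmetry, assume $k_1\ge0$. Write $k_i=\kappa_in+m_i$ with $|\kappa_i|\le8$ and $0\le m_i<n$. Use the following terms, in this order.

- Take $2n\mathbf e_1$, followed by six copies of $n\mathbf e_1$.
- For each $i$, take $h$ terms with sum $(hn+m_i)\mathbf e_i$.
- For each $i\ge2$, take $|\kappa_i-h|$ copies of $\pm n\mathbf e_i$, to bring the $i$th coordinate to $k_i$.
- Take $8+h-\kappa_1$ copies of $-n\mathbf e_1$.

From the second term on, the preceding sum has a larger first coordinate than the term being added. This proves the claim.

*Step 2: decomposition of $u$.* Fix a basis of $\mathbb R^d$ whose vectors $\xi$ satisfy $|\xi\cdot m|\ge c|m|^{-d}$ for all $m\in\mathbb Z^d\setminus\{0\}$. By the Borel–Cantelli lemma, almost every vector satisfies such a bound. We have

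$$\{\xi e_s,\xi e_p\}=\mathrm i\,\big(\xi\cdot(s-p)\big)\,\xi e_{s+p}.$$

Hence the nested bracket $\{\dots\{\xi e_{p_1},\xi e_{p_2}\},\dots,\xi e_{p_r}\}$ equals $\xi e_k$ times a scalar of modulus at least $cn^{-dR}$. Expanding in sines and cosines and taking real parts, we obtain

$$u=\sum_{i=1}^Jc_iy_i,\qquad J\le Cn^d,\qquad c_i>0,\qquad\sum_ic_i\le Cn^{dR}\|u\|_{\mathrm W}.$$

Each $y_i$ is a nested bracket of $r_i\le R$ fields of the form $\pm\xi\cos(p\cdot x)$ or $\pm\xi\sin(p\cdot x)$, with $p\in\Lambda_n$.

*Step 3: realization of the brackets.* Let $y$ be the nested bracket of such fields $z_1,\dots,z_r$. Define the protocol operators

$$G_1(t)=e^{tL_{z_1}},\qquad G_l(t)=G_{l-1}(t)\,e^{tL_{z_l}}\,G_{l-1}(t)^{-1}e^{-tL_{z_l}}.$$

The identity $GEG^{-1}E^{-1}-I=[G-I,E-I]G^{-1}E^{-1}$ shows by induction that the Taylor expansion of $G_r(t)f$ begins with $f+t^rL_yf$. For $m\le R+1$ and $0\le Nt\le1$, Lemma 4 bounds the $m$th derivative of $G_r(t)f$ in $\|\cdot\|_M$ by $C_MN^m\|f\|_{M+m}$.

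Let $V_i$ be this operator for $y_i$, evaluated at $t_i=c_i^{1/r_i}$. Since $c_i\le1$, we have $t_i\le c_i^{1/R}\le Cn^d\varepsilon$. Taylor's theorem gives

$$\|(V_i-I)f\|_M\le C_MN^Rc_i\|f\|_{M+R},$$

$$\|(V_i-I-c_iL_{y_i})f\|_M\le C_MN^{R+1}c_it_i\|f\|_{M+R+1}.$$

Put $V=V_J\cdots V_1$. Its length satisfies $N\ell\le Cn^{2d+1}\varepsilon\le n^\lambda\varepsilon\le1$. By Lemma 4, all partial products therefore have norm at most $C_M$ for $\|\cdot\|_M$. Moreover,

$$V-I-\sum_i(V_i-I)=\sum_{l<i}(V_i-I)(V_l-I)V_{l-1}\cdots V_1 .$$

The total error is thus at most

$$C_M\Big(n^{(d+1)(R+1)}\varepsilon\|u\|_{\mathrm W}+n^{2(d+1)R}\|u\|_{\mathrm W}^2\Big)\|f\|_{M+2R}.$$

Since $\|u\|_{\mathrm W}\le\varepsilon$, this proves the lemma. ∎

### D. A correction at small cost

The protocol of Lemma 5 can be used only if the density modes in $\Lambda_n$ are large enough. We therefore amplify these modes, apply the protocol, and undo the amplification. By (4), the cost of amplifying a mode grows only with the logarithm of the amplification factor.

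Put $\theta_k=\hat\rho^\star_k/|\hat\rho^\star_k|$, with $\theta_k=1$ when $\hat\rho^\star_k=0$. We measure the $k$th mode by the real linear functional

$$a_k(\sigma)=\operatorname{Re}\big(\overline{\theta_k}\,\hat\sigma_k\big).$$

Thus $a_k(\sigma)\le|\hat\sigma_k|$ and $a_k(\rho^\star)\ge0$. Set $\beta_h=d+R(\lambda+2h)$.

**Lemma 6.** *There are thresholds $n(h,M)$, also depending on $d$ and $\rho^\star$, with the following property. Let $n\ge n(h,0)$ and $0<\delta\le n^{-\beta_h}$. Let $\rho=\rho^\star+g\in\mathcal D$ with $\|g\|\le\delta$. Let $f$ be a real trigonometric polynomial of degree at most $N$, with zero mean and $\|f\|\le\delta$. Then there is a protocol with spectrum in $\Lambda_n$ and $N\ell\le n^{1-h}$ whose operator $U$ satisfies the following.*

*(a) We have $U\rho=\rho^\star+P_Ng+f+E$, where, for every $M$ with $n\ge n(h,M)$,*

$$\|E\|_M\le2\|Q_Ng\|_M+n^{-d-2}\delta .$$

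*(b) Suppose that $0<b\le1/2$, and that $a_k(\rho)\ge b$ and $a_k(U\rho)\ge b$ for all $k\in\Lambda_n$. Then the protocol is feasible from $\rho$, with cost at most $n^{2/h}\log(1/b)$.*

*Proof. Construction.* Put

$$F=\nabla\Delta^{-1}f,\qquad u=-F\,P_N(1/\rho^\star).$$

The field $u$ has degree at most $2N$. Both $\|F\|_{\mathrm W}$ and $\|u\|_{\mathrm W}$ are at most $Cn^{d/2}\delta\le n^d\delta$. Lemma 5 therefore applies, with $n^\lambda\varepsilon\le n^{-2h}$. Let $V$ be the resulting operator.

The form $\int\rho^\star\nabla\phi\cdot\nabla\phi'$ is positive definite on real functions with spectrum in $\Lambda_n$. Hence there is such a function $\phi$ for which $w=\nabla\phi$ satisfies

$$\widehat{(L_w\rho^\star)}_k=\theta_k\qquad(k\in\Lambda_n).\tag{8}$$

Testing with $\phi$ gives $(\min\rho^\star)\|w\|^2\le(\#\Lambda_n)^{1/2}\|w\|/n$. By Cauchy–Schwarz,

$$N\|w\|_{\mathrm W}\le C\,\#\Lambda_n\le Cn^{1/h}.\tag{9}$$

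Put $s_*=n^{-h}$. Our protocol consists of $s_*w$, then the protocol of $V$, then $-s_*w$. With $X=e^{s_*L_w}$, its operator is $U=X^{-1}VX$. Its length satisfies

$$N\ell\le Cn^{1/h-h}+n^{-2h}\le n^{1-h}.$$

*Proof of (a).* Let $\tilde\rho=\rho^\star+P_Ng$. Then $\|\tilde\rho\|_M\le C_M$ for every $M$. The difference $U\tilde\rho-\tilde\rho-f$ is the sum of the following four terms, which we bound in $\|\cdot\|_M$.

1. By Lemmas 4 and 5, $X^{-1}(V-I-L_u)X\tilde\rho$ has norm at most $C_Mn^{d-2h}\delta$.

2. The term $(X^{-1}-I)L_uX\tilde\rho+L_u(X-I)\tilde\rho$ has norm at most $C_Mn^{1/h-h}\,n^{d+1}\delta$. This follows from Lemma 4, (9), and the formula $X^{\pm1}-I=\pm\int_0^{s_*}L_we^{\pm sL_w}\mathrm ds$.

3. The term $L_uP_Ng$ has norm at most $C_Mn^{d+1}\delta^2$.

4. The term $L_u\rho^\star-f$ equals $L_F\big(\rho^\star Q_N(1/\rho^\star)\big)$. Since $1/\rho^\star$ is smooth, its norm is $O(n^{-p})\,\delta$ for every $p$.

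As $h\ge2d+4$, each bound is $o(n^{-d-2})\,\delta$ for fixed $M$. Lemma 4 also gives $\|UQ_Ng\|_M\le2\|Q_Ng\|_M$ for large $n$. This proves (a).

*Proof of (b).* By Lemma 4, every density $\sigma$ along the trajectory satisfies

$$\|\sigma-\rho^\star\|\le2\delta+CN\ell\le Cn^{1-h}.$$

For $k\in\Lambda_n$, (8) and (9) then give

$$a_k(L_w\sigma)\ge1-CN\|w\|_{\mathrm W}\|\sigma-\rho^\star\|\ge\tfrac12 .$$

The first arc consists of the states $e^{sL_w}\rho$ with $0\le s\le s_*$. The last arc consists of the states $e^{sL_w}U\rho$, traversed backwards. On both arcs, therefore, $a_k\ge b+s/2$. Each is feasible, with cost at most

$$\int_0^{s_*}\frac{N\|w\|_{\mathrm W}}{b+s/2}\,\mathrm ds\le Cn^{1/h}\log(1/b).$$

The Fourier coefficients of probability densities are uniformly bounded. Hence $|a_k(L_z\sigma)|\le CN\|z\|_{\mathrm W}$ for every field $z$ and $k\in\Lambda_n$. During the middle part, $a_k$ thus changes by at most $Cn^{-2h}$, and it stays above $s_*/4$. This part is feasible, with cost at most $4n^{-2h}/s_*=4n^{-h}$. For large $n$, the three costs sum to at most $n^{2/h}\log(1/b)$. ∎

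### E. Exact controllability

**Theorem 2.** *Let $d\ge1$, $T>0$, and $\rho_0,\rho^\star\in\mathcal D$. An admissible kernel steers (2) from $\rho_0$ to $\rho^\star$ in time $T$ if and only if*

$$\Gamma(\rho^\star)\subset\Gamma(\rho_0).\tag{10}$$

*When (10) holds, one kernel can be chosen with all of the following properties:*

- *$K(\cdot,t)$ is a trigonometric polynomial for each $t$, and $K(\cdot,T)=0$;*
- *$K\in C([0,T];C^\alpha(\mathbb T^d))$ for every $0<\alpha<1$;*
- *the solution is strictly positive and belongs to $C([0,T];C^\infty(\mathbb T^d))$.*

*Proof.* By uniqueness, every translation symmetry of $\rho_0$ persists for $t<T$, and hence in the limit $t\to T$. So (10) is necessary. We now assume (10).

*Step 1: removal of symmetries.* If $\Gamma(\rho_0)=\{0\}$, both densities are uniform and $K=0$ works. Otherwise let $\Pi$ be a $d'\times d$ integer matrix whose rows form a basis of $\Gamma(\rho_0)$, and let $\Pi^+$ be a real right inverse of $\Pi$. Both densities have the form $(2\pi)^{d'-d}\tilde\rho(\Pi x)$, with $\tilde\rho$ a smooth positive density on $\mathbb T^{d'}$. Moreover, $\Gamma(\tilde\rho_0)=\mathbb Z^{d'}$.

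The map $x\mapsto\Pi x$ preserves normalized Haar measure. Hence the kernel $K(x,t)=\Pi^+\tilde K(\Pi x,t)$ produces the velocity $\Pi^+(\tilde K*\tilde\rho)(\Pi x)$. Solutions on $\mathbb T^{d'}$ therefore lift to solutions on $\mathbb T^d$, with all the listed properties. We may thus assume $\Gamma(\rho_0)=\mathbb Z^d$.

*Step 2: one stage of the iteration.* Enlarge the thresholds so that $n(h,M)$ is nondecreasing in $M$ and at least $2^{M+2}$. Let $n_j=2^jn_0$ and $N_j=4n_j$, and put

$$\chi_j=\sum_{0<|k|\le2n_j}\theta_ke_k,\qquad\text{so that}\quad\|\chi_j\|\le(5n_j)^{d/2}.$$

We construct states $\sigma_j\in\mathcal D$ of the form

$$\sigma_j=\rho^\star+b_j\chi_j+E_j,\qquad b_j>0,\qquad\|E_j\|\le b_j/2.\tag{11}$$

The term $b_j\chi_j$ keeps the required modes away from zero: we have $a_k(\sigma_j)\ge b_j/2$ for $0<|k|\le2n_j$.

Given (11), define

$$b_{j+1}=4\|Q_{N_j}E_j\|+b_j/n_j,\qquad \delta_j=n_j^db_j,$$

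$$g_j=\sigma_j-\rho^\star,\qquad f_j=b_{j+1}\chi_{j+1}-P_{N_j}g_j .$$

Then $b_j/n_j\le b_{j+1}\le3b_j$. The polynomial $f_j$ has zero mean and degree at most $N_j$. If $n_0$ is large in terms of $d$, then $\|g_j\|\le\delta_j$ and $\|f_j\|\le\delta_j$.

Suppose that an integer $h_j\ge2d+4$ satisfies

$$n_j\ge n(h_j,0),\qquad\delta_j\le n_j^{-\beta_{h_j}}.\tag{12}$$

Apply Lemma 6 with these data, and let $\sigma_{j+1}=U\sigma_j$. Since $Q_{N_j}g_j=Q_{N_j}E_j$, we obtain $\sigma_{j+1}=\rho^\star+b_{j+1}\chi_{j+1}+E_{j+1}$, where

$$\|E_{j+1}\|_{M,N_j}\le2\|Q_{N_j}E_j\|_{M,N_j}+n_j^{-2}b_j\qquad\text{if }n_j\ge n(h_j,M).\tag{13}$$

The case $M=0$ gives (11) at index $j+1$. Consequently Lemma 6(b) applies with $b=b_j/(2n_j)$, and the stage is feasible. Since $b_j\ge b_0/(n_0\cdots n_{j-1})$, its cost is at most

$$C_*\,n_j^{2/h_j}(j+1)^2,\tag{14}$$

where $C_*$ depends only on $b_0$ and $n_0$.

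*Step 3: the iteration continues, with $h_j\to\infty$.* For a given $M$, put

$$x_j=\|Q_{N_j}E_j\|_{M,N_j},\qquad z_j(M)=b_j+2^{M+2}x_j .$$

These numbers are finite because all states are smooth. On the modes $|k|>2N_j$, doubling $N_j$ halves the weight $\omega$. Hence (13) gives $x_{j+1}\le2^{-M}(2x_j+n_j^{-2}b_j)$. Also $b_{j+1}\le4x_j+b_j/n_j$. It follows that

$$z_{j+1}(M)\le12x_j+2b_j/n_j\le2^{2-M}z_j(M)\qquad\text{if }n_j\ge n(h_j,M).\tag{15}$$

Put $M_h=\beta_h+d+3$. Call the index $j$ *ready for $h$* if

$$n_j\ge n(h,M_h),\qquad n_j^{\beta_h+d}z_j(M_h)\le1 .$$

Readiness for $h$ implies (12) with $h_j=h$. By (15), for any $h'$, the quantity $n_j^{\beta_{h'}+d}z_j(M_{h'})$ is at least halved by every stage with $n_j\ge n(h_j,M_{h'})$.

Taking $h'=h$ shows that stages with parameter $h$ preserve readiness for $h$. Taking $h'=h+1$ shows that finitely many such stages lead to an index that is ready for $h+1$. We perform at least one stage with each value of $h$, and then increase $h$ by one as soon as readiness allows. Thus $h_j\to\infty$.

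To start, take $h_0=2d+4$ and a large $n_0\ge n(h_0,M_{h_0})$. Choose $0<b_0<n_0^{-\beta_{h_0}-d}$ so small that $\rho^\star+b_0\chi_0\in\mathcal D$. Lemma 3 provides a feasible protocol from $\rho_0$ to a state $\sigma_0$ for which $E_0$ is as small as we wish in $C^\infty$. We can therefore arrange that (11) holds and that the index $0$ is ready for $h_0$.

*Step 4: time parametrization.* Run the initial protocol on $[0,T/2]$. Divide $[T/2,T)$ into consecutive intervals of lengths $T_j=3T/(\pi^2(j+1)^2)$, and run stage $j$ on the $j$th interval. A change of time preserves (2) if the kernel is multiplied by the derivative of the time change.

Within each protocol, give each arc a duration proportional to its cost, and parametrize it by accumulated cost. Then compose with a smooth nondecreasing map of its time interval onto itself that is constant near the endpoints and has slope at most $2$. The resulting kernel vanishes near every switching time, so it is smooth for $t<T$.

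During stage $j$, (14) gives

$$\sum_k|k|\,|\hat K_k(t)|\le2C_*\,n_j^{2/h_j}(j+1)^2/T_j .$$

All frequencies of $K$ in this stage satisfy $|k|\ge n_j$. Hence, for $0<\alpha<1$,

$$\|K(\cdot,t)\|_{C^\alpha}\le C'\,n_j^{\alpha-1+2/h_j}(j+1)^4,$$

with $C'$ independent of $j$. The right side tends to zero as $j\to\infty$. Setting $K(\cdot,T)=0$ gives an admissible kernel with the first two listed properties.

The integral of $\|v\|_{C^m}$ over stage $j$ is unaffected by the time change. By the length bound in Lemma 6, it is $O(n_j^{m-h_j})$, with a constant that depends only on $m$ and $d$. Thus $v\in L^1(0,T;C^m)$ for every $m$. The flow of $v$ therefore extends to a smooth diffeomorphism at time $T$, which gives the third property. Finally, $\|\sigma_j-\rho^\star\|\le\delta_j\to0$, so $\rho(T)=\rho^\star$. ∎

## IV. Results

### A. Sharpness of the Hölder range

Theorem 2 does not extend to $\alpha=1$, even if the horizon is free.

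**Theorem 3.** *Let $\rho_0\in\mathcal D$ be nonuniform. The densities reachable from $\rho_0$ with any $T>0$ and any $K\in L^1(0,T;\mathrm{Lip})$ lie in a countable union of compact subsets of $C^\infty(\mathbb T^d)$. They form a meagre subset of the Baire space of targets in $\mathcal D$ that satisfy (10).*

*Proof.* Suppose that $\int_0^T\|\nabla K\|_\infty\,\mathrm dt\le r$, and assume first that $K$ is smooth in $x$. Then

$$\|\nabla v\|_\infty\le\|\nabla K\|_\infty,\qquad\|\nabla^{l+1}v\|_\infty\le C_l\|\nabla K\|_\infty\|\nabla^l\rho\|_\infty .$$

Differentiating (2) shows that $(\partial_t+v\cdot\nabla)\nabla^m\rho$ is a sum of products $\nabla^{l+1}v\,\nabla^{m-l}\rho$ with $0\le l\le m$. Once the lower derivatives of $\rho$ are bounded, these products are at most a constant times $\|\nabla K\|_\infty(1+\|\nabla^m\rho\|_\infty)$. Induction on $m$ and Gronwall's inequality give

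$$\|\rho(T)\|_{C^m}\le C(m,r,\rho_0)\qquad(m\ge0).$$

By (3), these bounds pass to Lipschitz kernels under mollification. For each integer $r$, they define a compact subset of $C^\infty$.

Since $\rho_0$ is nonuniform, $\Gamma(\rho_0)$ is infinite. The targets satisfying (10) thus form an open subset of a closed, infinite-dimensional affine subspace of $C^\infty$. This open set is a Baire space, and every compact set meets it in a nowhere dense set. ∎

### B. Finite agent populations

One kernel from Theorem 2 serves all large populations. Let $\rho^\nu(t)$ be the empirical measure of (1), and suppose that $W_1(\rho^\nu(0),\rho_0)\to0$. Apply (3) on $[0,T-\eta]$, and use the speed bound $\|K\|_\infty$ on the remaining interval. This gives

$$\limsup_{\nu\to\infty}W_1(\rho^\nu(T),\rho^\star)\le2\eta\|K\|_\infty .$$

Since $\eta>0$ is arbitrary, $\rho^\nu(T)\to\rho^\star$ in $W_1$.

### C. A controllable equilibrium that violates the Schur condition

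Take $N=3$ and $\rho^\star=(2-\cos x)(2-\sin x)/(8\pi)$. This density is positive, and $S=\{-2,\dots,2\}$. For $v=(2+\cos x)(2+\sin x)$ we have

$$\rho^\star v=\frac{97-\cos4x}{64\pi},\qquad\text{so}\qquad P_3\,\partial_x(\rho^\star v)=0 .$$

The five nonzero columns of $\mathbf B$ are therefore linearly dependent. By [1, Lemma 1], the Schur condition is equivalent to $\operatorname{rank}\mathbf B=2N-1=5$, so it fails here. Theorem 1(c) nevertheless gives controllability for every nonzero equilibrium kernel.

### D. Random assignments of modes

The numerical study in [1] takes $N=10$, assigns each pair of nonzero modes to the density or to the kernel, and draws the coefficients at random. Suppose that the joint law of the free coefficients is absolutely continuous. The polynomial $\det\mathbf T$ is nonzero at the uniform density, so $\mathbf T$ is almost surely invertible.

By Theorem 1, an assignment is then almost surely controllable if $\gcd S=1$, and almost surely uncontrollable otherwise. Counting subsets of $\{1,\dots,10\}$ gives the exact proportions:

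| Share of modes in the kernel | 60% | 70% | 80% |
|---|---|---|---|
| Controllable assignments | 205/210 | 109/120 | 31/45 |

The nearly complete loss of controllability reported in [1] above 60% therefore does not occur in exact arithmetic under such sampling. Ill-conditioning of the controllability matrix is a plausible explanation, although we have not repeated those computations.

## V. Conclusion

For smooth positive densities on a torus, the interaction kernel alone reaches every target allowed by translation symmetry, exactly and in any prescribed time. The kernel can be bounded in every Hölder norm of exponent below one, whereas Lipschitz kernels miss most targets. For the truncated linearization on the ring, the same symmetry obstruction decides controllability for almost every equilibrium kernel.

The construction has two main limitations. First, it is open loop, and we prove neither robustness to noise nor a bound on the kernel that is uniform in the data. Second, its kernels need not be odd, and their frequencies grow without bound as $t\to T$. We have not treated feedback design or reciprocal interactions, for which $K(-x,t)=-K(x,t)$.
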